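# Optimal Regret for Trading off Rewards and Errors in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a $K$-armed bandit may care both about the reward it collects and about how well it estimates every arm. Erraqabi et al. combined these goals with a weight $w$. They proved an $\widetilde O(n^{-1/2})$ regret bound, assuming positive variances and a known lower bound on the optimal proportions. We remove both assumptions and determine the optimal regret. For rewards in $[0,1]$ and $n\ge 400K$, the minimax regret is, up to universal constants,
$$\sqrt{v(w+v)}\,(K/n)^{1/4}+w\,(K/n)^{1/2},\qquad v=(1-w)\sqrt K/2 .$$
A simple index rule attains this rate. For $w<1$ and on every instance with positive variances, the same rule has expected regret $(\mathcal C+o(1))/n$, where $\mathcal C$ is explicit and is the exact local minimax constant. A second rule needs no horizon and, with high probability, attains the minimax rate and the $1/n$ rate up to one logarithmic factor.

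## 1 Introduction

An experiment on students or patients should treat its participants well, and it should also measure all of its treatments accurately. Building on Liu et al. (2014), Erraqabi et al. (2017) expressed this as the maximization of a concave function $f_w$ of the proportions of pulls. Their algorithm, ForcingBalance, receives a lower bound $\lambda_{\min}$ on the smallest optimal proportion $\lambda^*_{\min}$. Their main theorem bounds its regret, with high probability, by
$$\widetilde O\left(\frac{K^{5/2}\,\sigma_{\max}}{\sigma_{\min}\,\lambda_{\min}^{3}\sqrt{\lambda^*_{\min}\,n}}\right),\tag{1}$$
where $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme standard deviations. The bound applies only after a number of rounds of order at least $K^{24}/((1-w)\sigma_{\min})^4$. They also asked whether a rule using upper confidence bounds on both means and variances could be analyzed.

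The fastest general rate we know for objectives of this kind is due to Berthet and Perchet (2017). Their Upper-Confidence Frank–Wolfe algorithm has expected regret $O(\log^2 n/n)$ for smooth, strongly convex losses with an interior optimum. They also treat losses that diverge at the boundary. The constants depend on the curvature and on the distance of the optimum from the boundary, so they are not uniform over instances of $f_w$.

The two goals are better understood separately. For rewards alone, the minimax rate is $\sqrt{K/n}$ (Auer et al., 2002; Audibert and Bubeck, 2009). For errors alone, other loss functions were studied by Antos et al. (2010), Carpentier et al. (2011) and Aznag et al. (2025, 2026). Carpentier and Munos (2012) proved a distribution-free lower bound for stratified sampling, and our use of low-variance arms follows their idea. Simchi-Levi and Wang (2023) and Ma et al. (2026) study frontiers between regret and inference. Lin et al. (2026) combine regret with an unnormalized error and aim at the order of the oracle's value. Our concern is the distance to the oracle's value.

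We make four contributions. **1)** We analyze an optimistic rule that needs neither $\lambda_{\min}$ nor the horizon. Its high-probability bound holds for all instances from round $2K$ on, and is $O(\log n/n)$ in the setting of (1) (Thm. 1). **2)** For a known horizon, we give a rule whose expected regret has no logarithmic factor (Thm. 2). **3)** We prove a lower bound that determines the minimax regret jointly in $n$, $K$ and $w$ (Thm. 3). **4)** We find the exact constant of the $1/n$ rate and show that it is locally unimprovable (Thm. 4).

## 2 Pricing Rewards and Errors

There are $K\ge2$ arms. Arm $i$ has a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$ and standard deviation $\sigma_i\ge0$. Its $s$-th pull returns $X_{i,s}$, and all samples are independent. Let $T_{i,k}$ count the pulls of arm $i$ in the first $k$ rounds, and write $T_i=T_{i,n}$. For $w\in[0,1]$, the objective and the (pseudo-)regret of Erraqabi et al. (2017) are
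$$f_w(\lambda)=w\sum_i\lambda_i\mu_i-\frac{1-w}{K}\sum_i\frac{\sigma_i}{\sqrt{\lambda_i}},\qquad R_n=f_w(\lambda^*)-f_w(T_1/n,\dots,T_K/n).$$
Here $\lambda^*$ is a fixed maximizer over the simplex. An error term with $(1-w)\sigma_i=0$ is zero. Everywhere else, a fraction with zero denominator is $+\infty$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

We use the notation
$$m=\frac nK,\qquad v=\frac{(1-w)\sqrt K}{2},\qquad G=w+v,\qquad c=v\,m^{3/2},\qquad \tau=\frac cw,\qquad t_i=n\lambda_i^* .$$
Then $nf_w(T/n)=\sum_i(w\mu_iT_i-2c\sigma_iT_i^{-1/2})$. After $x$ pulls, the marginal value of arm $i$ is therefore $w\mu_i+c\sigma_ix^{-3/2}$. The optimum brings the marginal values of the arms it uses to a common level $\theta$.

**Lemma 1.** *There is $\theta\in[0,G]$, independent of $n$, such that the prices $g_i=\theta-w\mu_i$ lie in $[0,G]$ and satisfy $c\sigma_i=g_it_i^{3/2}$. Define*
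$$p_i(x)=c\sigma_ix^{-3/2}-g_i,\qquad D_i(x)=-\int_{t_i}^xp_i=g_ix+\frac{2c\sigma_i}{\sqrt x}-3g_it_i .$$
*Then $nR_n=\sum_iD_i(T_i)$. The function $p_i$ is nonincreasing, nonnegative below $t_i$, nonpositive above $t_i$, and satisfies $|p_i(x)|\ge g_i|x-t_i|/x$. Thus $D_i$ is convex, nonnegative and zero at $t_i$.*

When $c\sigma_i>0$, the lemma gives
$$\frac{c^2}{g_it_i^3}=\frac{g_i}{\sigma_i^2},\qquad \frac{w^2\sigma_i^2}{g_i}=\frac{w\sigma_it_i^{3/2}}{\tau}.\tag{2}$$

The costs of learning the variance and the mean of arm $i$ will be measured by
$$V_i=\min\Big\{\sqrt{Gc},\frac{g_i}{\sigma_i^2}\Big\},\qquad M_i(x)=\min\Big\{w\sigma_i\sqrt x,\frac{w^2\sigma_i^2}{g_i}\Big\}.$$
Their counterparts for the class of instances with $\sigma_{\min}\ge\underline\sigma$ are
$$\mathsf V(\underline\sigma)=\frac1m\min\Big\{\sqrt{Gc},\frac{G}{\underline\sigma^2}\Big\},\qquad \mathsf M=w\min\Big\{\frac1{\sqrt m},\frac1{\sqrt\tau},\frac{\sqrt n}{\tau}\Big\}.$$
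Note that $\mathsf M=w/\sqrt m$ if $\tau\le m$, and that $\sum_iV_i\le n\mathsf V(\sigma_{\min})$.

**Lemma 2.** *Let $n\ge K$. Then $KG\lesssim n\mathsf V(\sigma_{\min})$ if $v\ge w$, and $KG\lesssim n\mathsf M$ if $v\le w$. If $x_i\ge0$ and $\sum_ix_i\le n$, then $\sum_iM_i(x_i)\lesssim n\mathsf M$.*

## 3 The OptimisticBalance and PluginBalance Algorithms

Both algorithms pull each arm once and then always pull an arm with the largest index. The index estimates the marginal value of the arm. Let $\widehat\mu_{i,s}$ and $\widehat\sigma^2_{i,s}$ be the sample mean and the unbiased sample variance of the first $s$ samples of arm $i$, with $\widehat\sigma_{i,1}=0$.

**Optimism in both parameters.** Fix $\delta\in(0,1)$, let $\ell_s=\log(8Ks^2/\delta)$, and define
$$\sigma^+_{i,s}=1\wedge\min_{r\le s}\Big(\widehat\sigma_{i,r}+2\sqrt{\ell_r/r}\Big),\qquad \mu^+_{i,s}=1\wedge\min_{r\le s}\Big(\widehat\mu_{i,r}+\sigma^+_{i,r}\sqrt{2\ell_r/r}+\ell_r/r\Big).$$
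Both sequences are positive and nonincreasing. After $k$ rounds, OptimisticBalance uses the index $U_i(T_{i,k},k)$, where
$$U_i(s,k)=w\mu^+_{i,s}+v\,\sigma^+_{i,s}\Big(\frac{k}{Ks}\Big)^{3/2}.$$
This is the selection rule of Berthet and Perchet (2017) with monotone, variance-sensitive confidence bounds. Our contribution is its analysis.

**A much smaller bonus.** A confidence bonus is larger than the typical estimation error, and it costs a logarithm. PluginBalance knows $n$ and uses the index $B_i(T_{i,k})$, where
$$B_i(s)=w\Big(\widehat\mu_{i,s}+\frac as\Big)+\frac{c\,\widetilde\sigma_{i,s}}{s^{3/2}},\qquad \widetilde\sigma_{i,s}=\sqrt{\widehat\sigma_{i,s}^2+\frac1s},\qquad a=\sqrt m\;\mathbb I\{c<wm\}.$$
The term $1/s$ keeps an arm with constant observations from being abandoned, yet it is negligible on a fixed instance with positive variances. When $c\ge wm$, the error term also provides all the exploration that the means need. Otherwise we add a fixed fictitious reward $a$ to each arm, as in reward-biased estimation (Liu et al., 2020).

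## 4 Theoretical Guarantees

We first collect the concentration results. All proofs are in the appendices.

**Proposition 1.** *With probability at least $1-\delta$, for all $i$ and all $s\ge1$,*
$$|\widehat\mu_{i,s}-\mu_i|\le\sigma_i\sqrt{2\ell_s/s}+\ell_s/s,\qquad|\widehat\sigma_{i,s}-\sigma_i|\le2\sqrt{\ell_s/s}.$$

To remove logarithms, we replace union bounds by maximal inequalities.

**Lemma 3.** *Fix an arm, drop its index, and let $S_s=s(\widehat\mu_s-\mu)$. For all real $x,\varepsilon>0$, with $s$ ranging over positive integers:*

*(a) $\mathbb E\max_{s\le x}S_s^2\le4\sigma^2x$ and $\mathbb E\max_{s\le x}S_s^4\lesssim\sigma^4x^2+\sigma^2x$.*

*(b) $\mathbb E\sup_s(S_s-\varepsilon s)_+\le\sigma^2/(2\varepsilon)$ and $\mathbb E\sup_s\,(-S_s-x)_+/s\le1/(8x)$.*

*(c) $\mathbb E\sup_{s\ge x}(\widetilde\sigma_s-\sigma)^2\lesssim1/x$ and $\mathbb P(\exists s\ge x:\widehat\sigma_s\le\sigma/2)\le2e^{-\sigma^2x/4}$.*

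The next lemma separates the arms. We will apply it with $\theta+y$ equal to the level at which the algorithm balances its indices.

**Lemma 4.** *Let $|y|\le23G$ and $Q_i=D_i(T_i)+2y(T_i-t_i)$. Then $nR_n=\sum_iQ_i$. Suppose $T_i>t_i$ and put $s=T_i-1$.*

*(a) If $s\le t_i$, then $Q_i\le47G$. If $s\le\sqrt{c/G}$, then $Q_i\le47(G+\sqrt{Gc})$.*

*(b) If $s>t_i$ and $y\le p_i(s)+e'+e''$ with $e',e''\ge0$, then $Q_i\le47G+\Gamma_s(e')+\Gamma_s(e'')$, where*
$$\Gamma_s(e)=2e(s-t_i)-\frac{g_i(s-t_i)^2}{2s}\le\min\Big\{2se,\frac{2se^2}{g_i}\Big\}.$$

Our first theorem has the same form as the one it improves: it holds with high probability, and the algorithm does not know $n$.

**Theorem 1.** *For any instance and any $w\in[0,1]$, with probability at least $1-\delta$, OptimisticBalance satisfies, for all $n\ge2K$ and with $L=\ell_n$,*
$$R_n\lesssim\frac1n\sum_i\left[GL+\min\Big\{\sqrt{GcL},\frac{Lg_i}{\sigma_i^2}\Big\}+\min\Big\{w\sigma_i\sqrt{LT_i},\frac{Lw^2\sigma_i^2}{g_i}\Big\}\right]\lesssim L\big(\mathsf V(\sigma_{\min})+\mathsf M\big).$$

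**Theorem 2.** *For any instance, any $w\in[0,1]$ and any $n\ge2K$, PluginBalance satisfies*
$$\mathbb ER_n\lesssim\mathsf V(\sigma_{\min})+\mathsf M .$$
*If $\sigma_{\min}v\ge2w$, the term $\mathsf M$ can be dropped.*

Let $\mathcal R_n^*(\underline\sigma)$ be the minimax expected regret over instances with $\sigma_{\min}\ge\underline\sigma$. The competing algorithms may be randomized and may know $n$, $w$ and $\underline\sigma$.

**Theorem 3.** *Let $w\in[0,1]$, $n\ge400K$ and $\underline\sigma\in[0,1/4]$. Then $\mathcal R_n^*(\underline\sigma)\gtrsim\mathsf V(\underline\sigma)$, and*
$$\mathcal R_n^*(\underline\sigma)\asymp\begin{cases}\mathsf V(\underline\sigma)+\mathsf M&\text{if }\underline\sigma v\le w/12,\\ \mathsf V(\underline\sigma)&\text{if }\underline\sigma v\ge2w.\end{cases}$$
*In particular, over all instances,*
$$\mathcal R_n^*(0)\asymp\sqrt{v(w+v)}\,\Big(\frac Kn\Big)^{1/4}+w\Big(\frac Kn\Big)^{1/2}.\tag{3}$$

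Finally, for $w<1$ and $\sigma_{\min}>0$, define
$$\psi_i(x)=w(x-\mu_i)+\frac{g_i}{2\sigma_i^2}\big((x-\mu_i)^2-\sigma_i^2\big),\qquad\omega_i^2=\int\psi_i^2\,d\nu_i,\qquad\pi_i=\frac{\lambda_i^*/g_i}{\sum_j\lambda_j^*/g_j},$$
$$\mathcal C(\nu)=\frac13\sum_i(1-\pi_i)\frac{\omega_i^2}{g_i}.$$

**Theorem 4.** *Fix $w<1$ and an instance $\nu$ with $\sigma_{\min}>0$. Measure the distance between instances by the largest total variation distance between corresponding arms.*

*(a) If $\nu^{(n)}\to\nu$, for example if $\nu^{(n)}=\nu$, then PluginBalance satisfies $n\,\mathbb E_{\nu^{(n)}}R_n\to\mathcal C(\nu)$.*

*(b) For every neighborhood $\mathcal N$ of $\nu$ and every sequence of algorithms, $\liminf_n\sup_{\nu'\in\mathcal N}n\,\mathbb E_{\nu'}R_n\ge\mathcal C(\nu)$.*

**Remark 1 (comparison with earlier bounds).** Taking the last entry of each minimum, Thm. 1 gives
$$R_n\lesssim\frac{K\log(Kn/\delta)}{n}\Big(\frac{G}{\sigma_{\min}^2}+\frac{w^2}{1-w}\Big)\qquad\text{for all }n\ge2K.$$
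Compared with (1), the rate is $1/n$, the long initial phase is gone, and neither $\lambda_{\min}$ nor $\lambda^*_{\min}$ appears. Compared with the $\log^2n/n$ rate of Berthet and Perchet (2017), Thms. 2 and 4 remove both logarithms for this objective and identify the constant.

**Remark 2 (dependence on $n$).** For $w\le1/2$ we have $\mathsf M\le1/m\lesssim\mathsf V(\underline\sigma)$. Hence, for all $\underline\sigma\le1/4$ and $n\ge400K$,
$$\mathcal R_n^*(\underline\sigma)\asymp\min\Big\{\frac{K^{3/4}}{n^{1/4}},\frac{K^{3/2}}{\underline\sigma^2n}\Big\}.$$
For any fixed $w<1$, the rate $n^{-1/2}$ is thus too slow on a fixed instance with positive variances, and unattainable in the worst case. The hardest arms have variance of order $n^{-3/4}$. They deserve about $n^{3/4}$ pulls, which is only just enough to detect that they are not constant.

**Remark 3 (dependence on $w$).** The weight may depend on $n$ in Thms. 2 and 3. By (3), the worst-case regret has the classical order $\sqrt{K/n}$ exactly when $1-w=O(n^{-1/2})$.

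**Remark 4 (proof).** Comparing all indices to a common level is familiar from analyses of index rules (Audibert and Bubeck, 2009; Carpentier et al., 2011). The factor 2 in $Q_i$ leaves a negative quadratic term that absorbs the noise, as in the offset method of Liang et al. (2015). Together, these devices let us use the curvature of each arm at its own optimum, with no global smoothness or strong concavity constant. The lower bounds use Assouad's method and the van Trees inequality (Gill and Levit, 1995).

## 5 Conclusions

We determined the minimax regret of the reward–error tradeoff up to universal constants, and its local asymptotic minimax regret exactly. One index rule attains both.

Several questions remain. **1)** With a variance floor in the window $w/12<\underline\sigma v<2w$, we only show that the minimax regret lies between the orders $\mathsf V$ and $\mathsf V+\mathsf M$. **2)** Our bounds without logarithms use the horizon, and we do not know whether an anytime rule attains them. **3)** Like Erraqabi et al. (2017), we evaluate $f_w$ at the realized counts. The true root mean square error of adaptively sampled means requires a separate analysis.

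## A Technical Lemmas

*Proof of Lemma 1.* We have $\lambda_i^*>0$ whenever $c\sigma_i>0$, so $f_w$ is differentiable at $\lambda^*$. The first-order conditions give a number $\theta$ with $\partial_if_w(\lambda^*)\le\theta$, with equality if $t_i>0$.

If $t_i>0$, this reads $g_i=c\sigma_it_i^{-3/2}$. If $t_i=0$, then $c\sigma_i=0$ and $g_i\ge0$. Some arm has $t_j\ge m$, so $0\le\theta\le w+cm^{-3/2}=G$.

Substituting $w\mu_i=\theta-g_i$ gives
$$nf_w(\lambda^*)=n\theta-3\sum_ig_it_i,\qquad nf_w(T/n)=n\theta-\sum_i\big(g_iT_i+2c\sigma_iT_i^{-1/2}\big),$$
which is the decomposition. The other claims follow from $p_i(x)=g_i((t_i/x)^{3/2}-1)$ and $|r^{3/2}-1|\ge|r-1|$ for $r\ge0$. ∎

*Proof of Lemma 2.* If $v\ge w$, then $c\ge v\ge G/2$. Since $\sigma_{\min}\le1/2$, this gives $\mathsf V(\sigma_{\min})\gtrsim G/m$. If $v\le w$, then $\tau\le m^{3/2}$, so $\mathsf M\ge w/m\ge G/(2m)$.

For the last claim we may assume $w>0$. Put $z_i=x_i+t_i$, so that $\sum_iz_i\le2n$. By (2), $M_i(x_i)\le w\min\{\sqrt{z_i},z_i^{3/2}/\tau\}$, and this also holds when $c\sigma_i=0$. Bound the minimum in turn by its first entry, the geometric mean of its entries, and its second entry. The sums are at most $w\sqrt{2Kn}$, $2wn/\sqrt\tau$ and $w(2n)^{3/2}/\tau$. ∎

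*Proof of Proposition 1.* For fixed $i$ and $s$, the first bound fails with probability at most $2e^{-\ell_s}$ by Bernstein's inequality. For $s\ge2$, Maurer and Pontil (2009, Thm. 10) show that $|\widehat\sigma_{i,s}-\sigma_i|>\sqrt{2\ell/(s-1)}$ has probability at most $2e^{-\ell}$. For $s=1$ the second bound is trivial. Finally, $\sum_{i,s}4e^{-\ell_s}\le\delta$. ∎

*Proof of Lemma 3.* (a) Use Doob's inequality, with $\mathbb ES_s^2=\sigma^2s$ and $\mathbb ES_s^4\le3\sigma^4s^2+\sigma^2s$.

(b) The first claim is the bound of Kingman (1962): a random walk from $0$ whose i.i.d. steps have mean $-\varepsilon$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2\varepsilon)$.

For the second claim, $\exp(-8zS_s-8z^2s)$ is a supermartingale by Hoeffding's lemma. Hence $\mathbb P(\exists s:-S_s\ge x+zs)\le e^{-8xz}$. Integrate over $z>0$.

(c) The claims are immediate if $x\le2$ or $\sigma=0$. Otherwise let $r=\lceil x\rceil$ and $k=\lfloor r/2\rfloor\ge(x-1)/2$. The sample variance is a U-statistic with kernel $H=(X_1-X_2)^2/2\in[0,1/2]$, so $(\widehat\sigma_s^2)_{s\ge2}$ is a reverse martingale.

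Moreover, $\widehat\sigma_r^2$ is an average, over permutations, of means of $k$ independent copies of $H$ (Hoeffding, 1963). Since $\mathbb EH=\sigma^2$ and $\mathbb EH^2\le\sigma^2/2$, Jensen's inequality gives
$$\operatorname{Var}\widehat\sigma_r^2\le\frac{\sigma^2}{2k},\qquad\mathbb Ee^{-k\widehat\sigma_r^2}\le(\mathbb Ee^{-H})^k\le e^{-3k\sigma^2/4}.$$
Doob's inequalities then yield
$$\mathbb E\sup_{s\ge r}(\widehat\sigma_s^2-\sigma^2)^2\le\frac{2\sigma^2}k,\qquad \mathbb P\big(\exists s\ge r:\widehat\sigma_s^2\le\sigma^2/4\big)\le e^{-k\sigma^2/2}\le 2e^{-\sigma^2x/4}.$$
Conclude with $|\widetilde\sigma_s-\sigma|\le s^{-1/2}+|\widehat\sigma_s^2-\sigma^2|/\sigma$. ∎

*Proof of Lemma 4.* The identity holds because $\sum_i(T_i-t_i)=0$. The function $x\mapsto D_i(x)+2y(x-t_i)$ vanishes at $t_i$ and has slope at most $g_i+2|y|\le47G$. This proves (a).

For (b), the same slope bound and $D_i(s)\le(s-t_i)|p_i(s)|$ give
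$$Q_i\le47G+(s-t_i)\big(|p_i(s)|+2y\big)\le47G+(s-t_i)\big(2e'+2e''-|p_i(s)|\big).$$
Now use $|p_i(s)|\ge g_i(s-t_i)/s$. The two bounds on $\Gamma_s$ follow by dropping the quadratic term and by maximizing over $s-t_i$. ∎

## B Proof of Theorem 1

**Sketch of the proof.** We take as our level the smallest value that the winning index ever reaches. After that time, no proportion can increase by more than a rounding error. This controls the under-pulled arms, and Lemma 4 controls the others.

Work on the event of Prop. 1 and fix $n\ge2K$. For $s\le n$,
$$0\le\mu^+_{i,s}-\mu_i\le3\sigma_i\sqrt{L/s}+8L/s,\qquad0\le\sigma^+_{i,s}-\sigma_i\le4\sqrt{L/s}.\tag{4}$$
For $K\le k\le n$, let $\Lambda_k=\max_iU_i(T_{i,k},k)$.

**Step 1 (bounded indices).** If $\Lambda_k>8G$, the arm pulled in round $k+1$ has $1\le T_{i,k}<k/(4K)\le m/4$. This can happen for fewer than $n/4$ values of $k$. So some $k\in[n/2,n]$ has $\Lambda_k\le8G$. Since $U_i$ is nonincreasing in $s$, we get $\Lambda_n\le2^{3/2}\Lambda_k\le23G$.

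**Step 2 (the level).** Let $k_0$ minimize $\Lambda_k$ over $K\le k\le n$, and put $y=\Lambda_{k_0}-\theta$. Some arm has $T_{i,k_0}\le k_0\lambda_i^*$, and by (4) its index is at least $\theta$. Thus $0\le y\le23G$. Define $Q_i$ as in Lemma 4.

**Step 3 (arms with $T_i\le t_i$).** If $v=0$, such an arm has $g_i=0$ and $Q_i\le0$. Suppose $v>0$, and let $\overline T_i=nT_{i,k_0}/k_0$. If $k_0\le k<n$ and $T_{i,k}/k>T_{i,k_0}/k_0$, then
$$U_i(T_{i,k},k)<U_i(T_{i,k_0},k_0)\le\Lambda_{k_0}\le\Lambda_k,$$
so arm $i$ is not pulled in round $k+1$. Hence $T_i\le\overline T_i+1$ for every arm. Both vectors sum to $n$, so $\sum_i(\overline T_i-T_i)_+\le K$.

By (4), $\theta+p_i(\overline T_i)\le U_i(T_{i,k_0},k_0)$, which gives $p_i(\overline T_i)\le y$. Similarly, $p_i(T_i)\le\Lambda_n\le23G$. For $T_i\le t_i$ we obtain
$$D_i(T_i)=\int_{T_i}^{t_i}p_i\le23G(\overline T_i-T_i)_++y(t_i-T_i).$$
Since $y\ge0$, these arms contribute at most $23KG$ to $\sum_iQ_i$.

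**Step 4 (arms with $T_i>t_i$).** By Lemma 4(a) we may assume $s=T_i-1>t_i$. At its last pull, the arm had index at least $\Lambda_{k_0}$. As $U_i$ is nondecreasing in $k$, we have $U_i(s,n)\ge\theta+y$. By (4), Lemma 4(b) applies with
$$e'=3w\sigma_i\sqrt{L/s}+8wL/s,\qquad e''=4c\sqrt L/s^2 .$$
Using (2) for the second bound,
$$\Gamma_s(e')\lesssim wL+\min\Big\{w\sigma_i\sqrt{Ls},\frac{Lw^2\sigma_i^2}{g_i}\Big\},\qquad\Gamma_s(e'')\lesssim\min\Big\{\frac{c\sqrt L}{s},\frac{Lg_i}{\sigma_i^2}\Big\}.$$
If $s>\sqrt{c/G}$, then $c/s\le\sqrt{Gc}$. Otherwise, Lemma 4(a) gives the alternative bound $Q_i\lesssim G+\sqrt{Gc}$.

Summing over the arms proves the first inequality of the theorem. The second follows from Lemma 2. ∎

## C Proof of Theorem 2

**Sketch of the proof.** The indices are no longer optimistic, so an arm may be abandoned early. This requires either a large underestimate of its variance, or an underestimate of its mean that outweighs the error term. Steps 5 and 6 bound the costs of these two events.

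**Step 1 (the level).** Let $\theta+y=\min_{K\le k\le n}\max_iB_i(T_{i,k})$, and let $s_i\in[1,T_i]$ be the counts at a minimizing $k$. Then
$$B_i(s_i)\le\theta+y\quad\text{for all }i,\qquad\theta+y\le B_i(T_i-1)\quad\text{if }T_i\ge2.\tag{5}$$
Some arm has $T_i-1\ge m/2\ge1$, and always $\widetilde\sigma^2_{i,s}\le3/2$. Hence $0\le\theta+y\le4G$, and so $|y|\le4G$.

Define $Q_i$ as in Lemma 4. We drop the arm index when treating a single arm, and use
$$B(s)-\theta=p(s)+\frac{w(S_s+a)}s+\frac{c(\widetilde\sigma_s-\sigma)}{s^{3/2}}.\tag{6}$$

**Step 2 (over-pulled arms: variances).** Suppose $s=T-1>t$. By (5) and (6), Lemma 4(b) applies with
$$e'=w\big((S_s)_++a\big)/s,\qquad e''=c|\widetilde\sigma_s-\sigma|s^{-3/2}.$$
If $c=0$, then $\Gamma_s(e'')\le0$. For $c>0$ we have two bounds.

- If $\sigma>0$, then $\Gamma_s(e'')\le\frac{2c^2}{gt^2}\sup_{r\ge t}(\widetilde\sigma_r-\sigma)^2$. By Lemma 3(c) and (2), this has expectation $\lesssim g/\sigma^2$.
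- Let $x=\sqrt{c/G}$. If $s\le x$, use Lemma 4(a). If $s>x$, then $\Gamma_s(e'')\le2cx^{-1/2}\sup_{r\ge x}|\widetilde\sigma_r-\sigma|$, which has expectation $\lesssim c/x=\sqrt{Gc}$.

Let $Y=[\Gamma_s(w(S_s)_+/s)]_+$ on $\{T-1>t\}$, and $Y=0$ otherwise. Since $\Gamma_s(e')\le2wa+Y$, we obtain
$$\mathbb E\big[Q_+\mathbb I\{T>t\}\big]\lesssim G+V+wa+\mathbb EY.$$

**Step 3 (over-pulled arms: means).** If $w\sigma=0$, then $Y=0$, so assume $w\sigma>0$. Suppose first that $g>0$. If $t<s\le2t$, then $Y\le\frac{2w^2}{gt}\max_{r\le2t}S_r^2$. If $s>2t$, then $Y\le(2wS_s-gs/8)_+$. Lemma 3(a,b) gives
$$\mathbb EY\le32\,w^2\sigma^2/g,\tag{7}$$
which is trivially true for $g=0$ as well.

For any $\varepsilon>0$ we also have $Y\le2w\varepsilon T+2w\sup_r(S_r-\varepsilon r)_+$. Therefore
$$\mathbb EY\le2w\varepsilon\,\mathbb ET+w/\varepsilon.\tag{8}$$
We bound $\sum_i\mathbb EY_i$ in three ways. The last two are needed only for $\tau>0$.

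- Applying (8) with $\varepsilon=m^{-1/2}$ to all arms gives $3wn/\sqrt m$.
- Applying (7) and (2) to all arms gives $32wn^{3/2}/\tau$.
- Apply (8) with $\varepsilon=\tau^{-1/2}$ to the at most $n/\tau$ arms with $t_i\ge\tau$. Apply (7) to the others, for which $t_i^{3/2}/\tau\le t_i/\sqrt\tau$. This gives $35wn/\sqrt\tau$.

Thus $\sum_i\mathbb EY_i\lesssim n\mathsf M$. Also $Kwa\le n\mathsf M$, because $a>0$ only when $\tau<m$.

**Step 4 (under-pulled arms near their target).** Suppose $T\le t$, and now let $s=s_i$ from (5). The function $x\mapsto D(x)+2y(x-t)$ is convex and vanishes at $t$. Since $s\le T\le t$,
$$Q\le\big[D(s)-2y(t-s)\big]_+\le\big[D(s)-2(t-s)(B(s)-\theta)\big]_+ .\tag{9}$$

Consider first $s\ge t/5$. Put $e'=w|S_s|/s$ and $e''=c(\sigma-\widetilde\sigma_s)_+s^{-3/2}$. We have $D(s)\le(t-s)p(s)$ and $p(s)\ge g(t-s)/t$. Hence
$$Q\le(t-s)\Big[2e'+2e''-\frac{g(t-s)}t\Big]_+\le\sum_{e=e',e''}\min\Big\{2te,\frac{2te^2}g\Big\}.$$
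Taking suprema over $s\in[t/5,t]$, Lemma 3(a,c) gives
$$\mathbb E\sup e'^2\lesssim w^2\sigma^2/t,\qquad \mathbb E\sup e''^2\lesssim c^2t^{-3}\min\{\sigma^2,1/t\}.$$
The term with $e'$ thus has expectation $\lesssim M(t)$. The term with $e''$ vanishes if $c\sigma=0$. Otherwise, with $q=\sigma^2t$, its expectation is at most a constant times
$$gt\min\{1,1/q\}\le\min\{gtq^{-1/4},\,g/\sigma^2\}=\min\{\sqrt{gc},\,g/\sigma^2\}\le V.\tag{10}$$

**Step 5 (early abandonment: variances).** Now let $s<t/5$. The formula for $D$ gives $D(s)+2g(t-s)\le2c\sigma/\sqrt s$. Also $B(s)-\theta=-g+w(S_s+a)/s+c\widetilde\sigma_ss^{-3/2}$. So (9) gives $Q\le Q'_s+Q''_s$, where
$$Q'_s=\Big[\frac{2c\sigma}{\sqrt s}-\frac{(t-s)c\widetilde\sigma_s}{s^{3/2}}\Big]_+,\qquad Q''_s=2t\Big[-\frac{w(S_s+a)}s-\frac{c\widetilde\sigma_s}{2s^{3/2}}\Big]_+ .$$

If $Q'_s>0$, then $c\sigma>0$ and $\widetilde\sigma_s<2\sigma s/(t-s)$. This forces $\widehat\sigma_s\le\sigma/2$. Since $\widetilde\sigma_s\ge s^{-1/2}$, it also forces
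$$s\ge x:=\big(t/(3\sigma)\big)^{2/3}=t(9q)^{-1/3}.$$
By Lemma 3(c) and (10),
$$\mathbb E\sup_{s<t/5}Q'_s\le\frac{4c\sigma}{\sqrt x}e^{-\sigma^2x/4}\lesssim gt\,q^{1/6}e^{-q^{2/3}/9}\lesssim gt\min\{1,1/q\}\le V.$$

**Step 6 (early abandonment: means).** If $w\sigma=0$, then $Q''_s=0$. If $a=\sqrt m$, Lemma 3(b) gives $\mathbb E\sup_sQ''_s\le wt/(4\sqrt m)\le t\mathsf M$.

It remains to treat $a=0$ and $w\sigma>0$, in which case $m\le\tau<\infty$. The inequality $(x-z/2)_+\le x^2/(2z)$, valid for $z>0$, gives $Q''_s\le2wtZ_s$ with
$$Z_s=\min\Big\{\frac{|S_s|}s,\ \frac{S_s^2}{2\tau\widetilde\sigma_s\sqrt s}\Big\}.$$

Consider a block $r\le s<2r$. Since $\widetilde\sigma_s\ge s^{-1/2}$, we have $\sigma/\widetilde\sigma_s\le1+\sqrt s(\sigma-\widetilde\sigma_s)_+$. Lemma 3(c) shows that $\mathbb E\max_s s(\sigma-\widetilde\sigma_s)_+^2\lesssim\min\{1,\sigma^2r\}$ on the block. By Cauchy–Schwarz and Lemma 3(a),
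$$\mathbb E\max_{r\le s<2r}\frac{S_s^2}{\widetilde\sigma_s}\lesssim\frac1\sigma\Big(\sigma^2r+\sqrt{(\sigma^4r^2+\sigma^2r)\min\{1,\sigma^2r\}}\Big)\lesssim\sigma r .$$
Hence $\mathbb E\max_{r\le s<2r}Z_s\lesssim\sigma\min\{r^{-1/2},\sqrt r/\tau\}$. We sum over the powers of two $r\le t$, splitting the geometric series at $r=\tau$. This gives
$$\mathbb E\sup_{s<t/5}Q''_s\lesssim w\sigma t\min\Big\{\frac1{\sqrt\tau},\frac{\sqrt t}\tau\Big\}\le\min\Big\{t\mathsf M,\frac{w^2\sigma^2}g\Big\}.\tag{11}$$

**Step 7 (regret bound).** Summing Steps 2–6 over the arms,
$$n\mathbb ER_n\lesssim KG+\sum_iV_i+\sum_iM_i(t_i)+n\mathsf M.$$
Lemma 2 gives the first claim.

Now suppose $\sigma_{\min}v\ge2w>0$; if $w=0$, then $\mathsf M=0$ already. We have $v\ge w$ and $a=0$. Using (7) and the second entry in (11) instead gives
$$n\mathbb ER_n\lesssim\sum_i\big(G+V_i+w^2\sigma_i^2/g_i\big).$$
Some arm has $t_j\le m$, so $\theta\ge g_j\ge v\sigma_{\min}\ge2w$. Hence every $g_i\ge w$, and $w^2\sigma_i^2/g_i\le G$. Lemma 2 completes the proof. ∎

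## D Proof of Theorem 3

We use the Bretagnolle–Huber inequality $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári, 2020, Thm. 14.2). We also use the bound $\mathrm{KL}(\mathrm{Ber}(x),\mathrm{Ber}(z))\le(x-z)^2/(z(1-z))$. We start with a version of Assouad's method for our objective.

**Lemma 5.** *Let $c>0$ and $1\le N<K$. For $\xi\in\{0,1\}^N$, give arm $j\le N$ the law $P_{\xi_j}$, and keep the other arms fixed. Suppose that $\bar g,\bar t,\varepsilon>0$ satisfy the following.*

*(i) For every $\xi$, all prices are positive, $g_j\asymp\bar g$ and $t_j\asymp\bar t$ for $j\le N$, and $g_K\lesssim\bar g$ and $t_K\gtrsim\bar t$.*

*(ii) From $P_0$ to $P_1$, the mean and standard deviation increase by $\Delta_\mu,\Delta_\sigma\ge0$, and $w\Delta_\mu+c\Delta_\sigma\bar t^{-3/2}\gtrsim\varepsilon\bar g$.*

*(iii) $\bar t\,\mathrm{KL}(P_0,P_1)\lesssim1$.*

*Then every algorithm has $\max_\xi n\mathbb E_\xi R_n\gtrsim N\bar g\bar t\varepsilon^2$.*

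*Proof.* Fix $j\le N$ and $\xi$ with $\xi_j=0$. Primes refer to the instance in which $\xi_j$ is changed to $1$.

We first show that $t_j$ and $t_j'$ are separated. Recall that $t_i=(c\sigma_i/(\theta-w\mu_i))^{2/3}$. If $\theta'<\theta$, then $t_i'\ge t_i$ for all $i$, strictly for $i=K$. This is impossible, since both vectors sum to $n$. So $\theta'\ge\theta$ and $t_i'\le t_i$ for $i\ne j$. Consequently $d:=t_j'-t_j\ge t_K-t_K'\ge0$. By (i),
$$\theta'-\theta=g_K'\big(1-(t_K'/t_K)^{3/2}\big)\lesssim\frac{\bar gd}{\bar t},\qquad p_j'(t_j)=g_j'\big((t_j'/t_j)^{3/2}-1\big)\lesssim\frac{\bar gd}{\bar t}.$$
The two left-hand sides add up to $w\Delta_\mu+c\Delta_\sigma t_j^{-3/2}$. So (ii) gives $d\gtrsim\varepsilon\bar t$.

Let $z=t_j+d/2$. By Lemma 1, $D_j(T_j)\ge g_jd^2/(8t_j')$ if $T_j>z$, and $D_j'(T_j)\ge g_j'd^2/(8t_j')$ if $T_j\le z$.

The event $\{T_j>z\}$ is determined by the first $\lfloor z\rfloor$ samples of arm $j$, the samples of the other arms, and the algorithm's randomization. The two laws of these variables have divergence $\lfloor z\rfloor\mathrm{KL}(P_0,P_1)\lesssim1$. Bretagnolle–Huber therefore gives
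$$\mathbb ED_j(T_j)+\mathbb E'D_j'(T_j)\gtrsim\bar g\bar t\varepsilon^2.$$
Average over the other coordinates of $\xi$, sum over $j$, and use $D_i\ge0$ for the remaining arms. ∎

All instances constructed below have $\sigma_{\min}\ge\underline\sigma$.

**Step 1 (means, $\tau\le m/200$).** We adapt the classical bandit construction. Let $\Delta=1/(8\sqrt m)$. In the first instance, arm 1 is $\mathrm{Ber}(\frac12+\Delta)$ and the others are $\mathrm{Ber}(\frac12)$. Choose $j\ne1$ with $\mathbb ET_j\le2m$. The second instance changes arm $j$ to $\mathrm{Ber}(\frac12+2\Delta)$. By the chain rule, the divergence between the laws of the two histories is
$$\mathbb E[T_j]\,\mathrm{KL}\big(\mathrm{Ber}(\tfrac12),\mathrm{Ber}(\tfrac12+2\Delta)\big)\le1.$$

In both instances, every arm other than the best has $g_i\ge w\Delta$, and hence $t_i\le(\tau/(2\Delta))^{2/3}\le m/12$. For such an arm,
$$D_i(T_i)\ge g_i(T_i-3t_i)_+\ge w\Delta(T_i-m/4).$$
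So $R_n\ge w\Delta/4$ whenever the best arm is pulled at most $n/2$ times. Applying Bretagnolle–Huber to $\{T_1\le n/2\}$ gives $\mathcal R_n^*(\underline\sigma)\gtrsim w/\sqrt m=\mathsf M$.

**Step 2 (means, $\tau>m/200$).** Assume $w>0$ and $\underline\sigma v\le w/12$. Put
$$N=\min\{\lfloor K/2\rfloor,\lceil n/\tau\rceil\},\qquad\bar t=\frac nN,\qquad\Delta=\frac1{4\sqrt{\bar t}},\qquad\bar g=\frac c{\bar t^{3/2}},\qquad\varepsilon=\frac{w\Delta}{\bar g}=\frac{\bar t}{4\tau}.$$
Since $n/\tau<200K$, we have $\bar t\asymp\min\{n,\tau\}$ and $\varepsilon\lesssim1$.

Let $P_0=\mathrm{Ber}(\frac12-\Delta)$ and $P_1=\mathrm{Ber}(\frac12+\Delta)$. The last $N$ arms have law $P_1$. The $K-2N$ middle arms are uniform on $\{0,2\underline\sigma\}$.

A middle arm has $g_i\ge w/4$, so $t_i\le m(4v\underline\sigma/w)^{2/3}\le m/2$. The $2N$ Bernoulli arms therefore receive at least $n/2$ pulls at the optimum. They have equal variances, and the last $N$ have the largest targets. Thus $t_K\in[\bar t/4,\bar t]$ and $g_K\asymp\bar g$. For $j\le N$ we have $g_K\le g_j\le g_K+2\varepsilon\bar g$, which gives (i).

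Condition (ii) holds because $w\Delta_\mu=2\varepsilon\bar g$. Condition (iii) holds because $\mathrm{KL}(P_0,P_1)\lesssim\Delta^2$. Lemma 5 yields
$$\mathcal R_n^*(\underline\sigma)\gtrsim w\Delta\varepsilon=\frac{w\sqrt{\bar t}}{16\tau}\gtrsim\mathsf M.$$

**Step 3 (variances).** If $c<G$, then $m\ge400$ implies $v<w$ and $\tau<2\le m/200$. In that case $\mathsf V(\underline\sigma)\le2w/m$, and Step 1 suffices.

Suppose $c\ge G$. Put $N=\lfloor K/2\rfloor$, $\bar g=G$ and
$$\rho=\max\Big\{2\underline\sigma^2,\frac18\sqrt{G/c}\Big\}\le\frac18,\qquad\bar t=\Big(\frac{c\sqrt\rho}G\Big)^{2/3},\qquad\varepsilon=\frac1{4\sqrt{\rho\bar t}}.$$
Since $\rho\bar t=(c\rho^2/G)^{2/3}\ge1/16$, we have $\varepsilon\le1$. Let $P_0=\mathrm{Ber}(\rho)$ and $P_1=\mathrm{Ber}((1+\varepsilon)\rho)$. The other $\lceil K/2\rceil$ arms are $\mathrm{Ber}(\frac12)$.

The $\mathrm{Ber}(\frac12)$ arms have the largest targets, so $t_K\in[m,2m]$ and $g_K\asymp v$. For $j\le N$ we have $g_j=g_K+w(\frac12-\mu_j)\asymp G$ and $\sigma_j\asymp\sqrt\rho$. Hence $\bar t\asymp t_j\le t_K$, which gives (i).

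Condition (ii) follows from $\Delta_\sigma\gtrsim\varepsilon\sqrt\rho$. Condition (iii) follows from $\mathrm{KL}(P_0,P_1)\lesssim\rho\varepsilon^2$. Lemma 5 yields
$$n\mathcal R_n^*(\underline\sigma)\gtrsim KG/\rho\asymp n\mathsf V(\underline\sigma).$$

**Step 4 (matching bounds).** Steps 1–3 and Thm. 2 prove the two cases of the theorem. For (3), note that $\mathsf V(0)=\sqrt{Gv}\,m^{-1/4}$. If $\tau\le m$, then $\mathsf M=w/\sqrt m$. If $\tau>m$, then $\mathsf M\le w/\sqrt m\le\sqrt{Gc}/m=\mathsf V(0)$. In both cases, $\mathsf V(0)+\mathsf M\asymp\mathsf V(0)+w/\sqrt m$. ∎

## E Proof of Theorem 4

The level $\theta$ solves $\sum_i(v\sigma_i/(\theta-w\mu_i))^{2/3}=K$. By the implicit function theorem, $\theta$, $g_i$ and $\lambda_i^*$ are smooth, positive functions of the means and standard deviations near $\nu$. Let $h_i=3g_i/(2\lambda_i^*)$, so that the second derivative of $D_i$ at $t_i$ is $h_i/n$.

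In this appendix, constants in $O(\cdot)$ may depend on $\nu$ and $w$. Steps 1–3 prove (a), with all quantities referring to $\nu^{(n)}$ and $n$ large. Steps 4 and 5 prove (b).

**Step 1 (localization).** For large $n$ we have $a=0$. By (5), $c/s_i^2\le B_i(s_i)\le4G$. Hence $T_i\ge s_i\ge x_n:=\sqrt{c/(4G)}$, which is of order $n^{3/4}$. With $e_i(s)=B_i(s)-\theta-p_i(s)$, (5) reads
$$p_i(s_i)+e_i(s_i)\le y\le p_i(T_i-1)+e_i(T_i-1).\tag{12}$$

Let $\mathcal A$ be the event of Prop. 1 with $\delta=n^{-3}$. We always have $nR_n\le Gn+Kc=O(n^{3/2})$, so $\mathcal A^c$ contributes $o(1)$ to $n\mathbb ER_n$. On $\mathcal A$, for $x_n/2\le s\le n$,
$$|e_i(s)|\le n^{-1/4}(w+cs^{-3/2})=O(n^{-1/4})\,(1+|p_i(s)|).$$

Some arm has $T_j\ge t_j$. For this arm, the right side of (12) gives $y\le O(n^{-1/4})$. The left side then gives $p_i(s_i)\le O(n^{-1/4})$ for all $i$, so $s_i\ge t_i-O(n^{3/4})$ by Lemma 1. Since $s_i\le T_i$ and $\sum_iT_i=\sum_it_i$, all the $s_i$ and $T_i$ lie within $O(n^{3/4})$ of $t_i$ on $\mathcal A$.

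**Step 2 (uniform integrability).** Let $\eta=\max_i\max_{t_i/2\le s\le n}|e_i(s)|$. We have
$$\widehat\sigma_{i,s}^2=\frac s{s-1}\Big(\frac1s\sum_{r\le s}(X_{i,r}-\mu_i)^2-(\widehat\mu_{i,s}-\mu_i)^2\Big).\tag{13}$$
Lemma 3(a), applied to $X_{i,r}$ and to $(X_{i,r}-\mu_i)^2$, gives $\mathbb E\eta^4=O(n^{-2})$.

Repeating the last paragraph of Step 1 with $|e_i|\le\eta$ gives $|T_i-t_i|=O(n\eta+1)$ on $\mathcal A$. So $nR_n\mathbb I_{\mathcal A}=O(n\eta^2+1)$ is bounded in $L^2$. Also, $\zeta_i=(T_i-t_i)/\sqrt n$ is bounded in probability.

**Step 3 (limit law).** Let $W_i=\frac{\sqrt n}{t_i}\sum_{r\le t_i}\psi_i(X_{i,r})$. The summands are uniformly bounded. By Lindeberg's theorem, the $W_i$ converge jointly to independent, possibly degenerate, centered Gaussians with variances $\omega_i^2/\lambda_i^*$.

By Lemma 3(a), the centered partial sums of $X_{i,r}$ and $(X_{i,r}-\mu_i)^2$ vary by $O_P(n^{3/8})$ over the window $|s-t_i|=O(n^{3/4})$. On that window, $cs^{-3/2}=(1+o(1))g_i/\sigma_i$. Hence (6), (13) and a Taylor expansion of the square root give $\sqrt n\,e_i(s)=W_i+o_P(1)$, uniformly on the window.

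We have $p_i(s_i)\ge p_i(T_i)$, and $p_i(T_i-1)=p_i(T_i)+O(1/n)$ on $\mathcal A$. So (12) yields
$$\sqrt n\,y=\sqrt n\,p_i(T_i)+W_i+o_P(1)=-h_i\zeta_i+W_i+o_P(1).$$
Since $\sum_i\zeta_i=0$ and $\pi_i\propto1/h_i$, we get $\sqrt n\,y=\overline W+o_P(1)$, where $\overline W=\sum_i\pi_iW_i$. Therefore
$$nR_n=\frac12\sum_ih_i\zeta_i^2+o_P(1)=\frac12\sum_i\frac{(W_i-\overline W)^2}{h_i}+o_P(1).$$

Put $A_{ji}=(\mathbb I\{i=j\}-\pi_i)/h_j$. Then $\sum_jh_jA_{ji}^2=(1-\pi_i)/h_i$, so the limit law has mean
$$\frac12\sum_jh_j\sum_iA_{ji}^2\frac{\omega_i^2}{\lambda_i^*}=\frac12\sum_i\frac{(1-\pi_i)\omega_i^2}{h_i\lambda_i^*}=\mathcal C(\nu).\tag{14}$$
Together with Step 2, this proves (a).

**Step 4 (a least favorable family).** Let $J=\{i:\omega_i>0\}$. If $J$ is empty, then $\mathcal C(\nu)=0$ and there is nothing to prove. For $u\in[-r,r]^J$, set
$$d\nu_i^u=(1+u_i\psi_i/\omega_i^2)\,d\nu_i\qquad(i\in J),$$
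and leave the other arms unchanged. The $\psi_i$ are bounded and centered, so for small $r$ these are instances in $\mathcal N$.

The Fisher information $I_i(u_i)$ of one sample is continuous, with $I_i(0)=1/\omega_i^2$. At $u=0$,
$$w\,\partial_{u_i}\mu_i+\frac{g_i}{\sigma_i}\,\partial_{u_i}\sigma_i=\int\frac{\psi_i^2}{\omega_i^2}\,d\nu_i=1.$$
Differentiating the first-order conditions gives $\mathbb I\{i=j\}-h_j\partial_{u_i}\lambda_j^*=\partial_{u_i}\theta$ at $u=0$. Since $\sum_j\lambda_j^*=1$, it follows that $\partial_{u_i}\lambda_j^*(0)=A_{ji}$.

**Step 5 (van Trees).** Draw the $u_i$ independently from the density $r^{-1}\cos^2(\pi u_i/(2r))$, which has finite Fisher information $\mathcal I_r$. Expectations now include $u$. It suffices to bound the lower limit of the Bayes risk $n\mathbb ER_n$. Pass to a subsequence attaining this lower limit, which we may assume is finite.

Lemma 1 gives $D_i(T_i)\ge g_i(T_i-t_i)^2/(2n)$. Hence $\mathbb E|T_i/n-\lambda_i^*(u)|\to0$.

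Let $\widehat\lambda_j$ be the projection of $T_j/n$ onto the interval $\{\lambda_j^*(u):u\in[-r,r]^J\}$. The convex function $D_j$ is minimized at $n\lambda_j^*(u)$, so
$$D_j(T_j)\ge D_j(n\widehat\lambda_j)\ge(1-o_r(1))\,\frac{nh_j}2\big(\widehat\lambda_j-\lambda_j^*(u)\big)^2.\tag{15}$$
Here $h_j$ is evaluated at $\nu$, and $o_r(1)\to0$ as $r\to0$, uniformly in $n$ and $u$.

Let $\mathcal S_i$ be the derivative in $u_i$ of the log joint density of $u$ and the history. Integration by parts gives
$$\mathbb E\big[(\widehat\lambda_j-\lambda_j^*(u))\mathcal S_i\big]=\mathbb E\,\partial_{u_i}\lambda_j^*(u).$$
Given $u$, the likelihood scores are martingales, and only one of them moves in each round. So the $\mathcal S_i$ are orthogonal, with $\mathbb E\mathcal S_i^2=\mathbb E[T_iI_i(u_i)]+\mathcal I_r$. By Cauchy–Schwarz, for any nonzero $z\in\mathbb R^J$,
$$\mathbb E\big(\widehat\lambda_j-\lambda_j^*(u)\big)^2\ge\frac{\big(\sum_iz_i\,\mathbb E\,\partial_{u_i}\lambda_j^*(u)\big)^2}{\sum_iz_i^2\big(\mathbb E[T_iI_i(u_i)]+\mathcal I_r\big)}.$$

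Choose $z_i=A_{ji}\omega_i^2/\lambda_i^*$, evaluated at $\nu$, and let $n\to\infty$. This gives
$$\liminf_nn\,\mathbb E\big(\widehat\lambda_j-\lambda_j^*(u)\big)^2\ge\sum_iA_{ji}^2\frac{\omega_i^2}{\lambda_i^*}-o_r(1).$$
Summing (15) over $j$ and using (14), the lower limit of the Bayes risk is at least $\mathcal C(\nu)-o_r(1)$. Letting $r\to0$ proves (b). ∎
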